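\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cu}{{\cal U}}
\newcommand{\cb}{{\cal B}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{An infinite server system with packing constraints and arbitrarily many customer types: the exact order of the worst-case optimality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers arrive in a Poisson flow of rate $r$ and are packed at once into servers, subject to monotone packing constraints. They are never moved, and their service times are not known in advance. The {\em gap} of an algorithm is the long-run mean number of servers it uses in excess of optimal repacking. We study the gap when the number $I$ of customer types is arbitrary, possibly infinite. The types are divided into $W$ {\em chains}, within which a smaller customer can always replace a larger one.

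Let the service time distribution have a finite mean, a bounded hazard rate, and a density bounded away from zero on some interval. We prove that, for large $r$ and $W\le\min\{r,I\}$, the best achievable gap is, in the worst case over systems, of exact order
$$
\sqrt{Wr}\,\log^{3/4}\big(2+\min\{r,I\}/W\big).
$$
The number of server configurations plays no role. The upper bound is attained by an algorithm that knows no rates or distributions, but occasionally solves an offline packing problem. It extends to a wide class of type-dependent service times.

In particular, with a single resource, a polynomial-time algorithm has gap $O(\sqrt r\log^{3/4}r)$ for every size distribution, and for uniform sizes no algorithm achieves a smaller order. With $d\ge2$ resources and size densities of bounded variation, the worst-case gap is $r^{d/(d+1)}$ up to a logarithmic factor.
\end{abstract}

\section{Introduction}

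A data center places each arriving virtual machine on a host, where it stays for a random time. The aim is to keep few hosts occupied. Stolyar \cite{St13} modeled this by an infinite server system with packing constraints. He showed that versions of a Greedy algorithm asymptotically minimize a convex approximation of the number of occupied servers, as the arrival rate $r$ grows.

In that analysis the customer types are finitely many and fixed. The closing section of \cite{St13} points out the resulting difficulty. Greedy keeps a stock of servers in potentially every configuration, so $r$ must be large relative to the number of configurations, which can be enormous. Aggregating configurations helps only in part, and does not cover continuous sizes.

We ask how much of this dependence is unavoidable. Our assumptions are:\\
(a) The set of types is arbitrary, and the packing constraints are monotone.\\
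(b) Arrivals are Poisson. Each customer is placed immediately and is never moved.\\
(c) Service times are independent and are not revealed on arrival. They need not be exponential; the conditions on them are given in Section~\ref{sec-model}.

The answer depends on the number $W$ of chains needed to cover the types, a chain being a set of types totally ordered by replaceability. For one resource $W=1$, whatever the sizes. If virtual machines come in families, each made of multiples of one shape, then $W$ is at most the number of families. For $I$ types and regular service times (defined below), we show that the worst-case excess over optimal repacking is of order
\begin{equation}\label{eq-gamma}
\Gamma(r,W,I)=\sqrt{Wr}\,\log^{3/4}\big(2+\min\{r,I\}/W\big).
\end{equation}
Thus, if the number of customers per server is bounded, the relative gap can be made to vanish as soon as $r/W\to\infty$, and in the worst case this condition is necessary. Also, the order $\sqrt r$, which is achievable for any fixed finite set of types, is {\em not} achievable for sizes uniform on $(0,1)$.

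\subsection{Previous work}

After \cite{St13}, Stolyar and Zhong \cite{SZ13,SZ21} obtained gap $o(r)$ with simple algorithms that do not know the arrival rates. Hong, Xie and Wang \cite{HXW} obtained $O(\sqrt r)$, using a linear program built from known rates; their model also lets sizes change during service. These results assume a fixed finite set of configurations and Markovian service.

Without departures, arbitrary one-dimensional sizes are well studied. Rhee and Talagrand \cite{RT} pack $n$ i.i.d.\ items online with $O(\sqrt n\log^{3/4}n)$ extra bins, using a packing of past items as a model for future ones; see also \cite{ADKS}. The logarithm comes from up-right matching \cite{Shor86,LS}. For uniform sizes the optimal online order is smaller, namely $\sqrt{n\log n}$ \cite{Shor86,Shor91}. Our lower bound shows that departures rule out this improvement.

The work closest to our upper bound is that of Coffman and Leighton \cite{CL} on storage allocation in an $M/M/\infty$ model. They divide memory into cells fitted to the size distribution, put each file in the smallest vacant cell that holds it, and bound the wasted space by $O(\sqrt r\log^{3/4}r)$. Our algorithm combines this rule with the model packings of \cite{RT}, the linear grouping of \cite{FL}, and placeholders like the tokens of \cite{St13}. Crossing counts and monotone paths similar to those in Section~\ref{sec-overflow} occur in the analysis of linear probing \cite{BKK,BK}. Kanoria \cite{Kan} treats time as an extra dimension in dynamic spatial matching, and our lower bound for uniform sizes with $d\ge2$ resources follows his nearest-neighbor argument.

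Two arguments are new here. One bounds the overflow under non-exponential, type-dependent service. The other gives a matching lower bound for {\em all} placement algorithms.

\section{Model and main results}
\label{sec-model}

The set $\cu$ of types is a disjoint union of {\em chains} $\cu_1,\ldots,\cu_W$, each identified with a Borel subset of $\R$. Let $I=|\cu|\le\infty$. A {\em configuration} is a finite multiset of types, and a measurable family of configurations is declared feasible. Every single customer is feasible. Feasibility is preserved when a customer is removed, or is replaced by one of a smaller type in the same chain.

Every system of \cite{St13} has this form with $W=I$, and often with much smaller $W$. Under {\em vector-packing} constraints with $d$ resources, a type is a size in $(0,1]^d$, and a configuration is feasible if the sizes add up to at most $1$ in each coordinate.

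Customers arrive according to a Poisson process of rate $r$ on the whole time axis, with i.i.d.\ types. Given the types, service times are independent. For type $u$ the service time has distribution $G_u$ on $(0,\infty)$, with finite mean $m_u$. Let $S$ be the service time of a generic arrival, and let $\rho=r\E S$ be the mean number of customers present. The customer population is a stationary process and does not depend on the placements. Denote by $q^*$ the mean of the smallest number of servers that can hold it.

An {\em algorithm} starts at time $0$ from a feasible placement of the customers present, and then places each arrival irrevocably. Its choices, including the initial one, may depend on the system parameters, on past arrivals and departures, and on independent randomness. Let $Q(t)$ be the number of occupied servers. The {\em gap} is the long-run value of
$$
\frac1T\int_0^T \E Q(t)\,dt-q^*,\qquad T\to\infty .
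$$
Upper bounds on the gap refer to the $\limsup$, and lower bounds to the $\liminf$.

Put $\bar G_u(x)=G_u((x,\infty))$ for $x\ge0$, and $\bar G_u(x)=0$ for $x<0$. The upper bound uses the following assumption.

\medskip\noindent
{\bf Condition (S).} {\em There is a finite signed measure $\nu$ on $[0,\infty)$, of positive total mass, such that $G_u(dx)\ge(\nu*\bar G_u)(x)\,dx$ for all types $u$.}
\medskip

Integrating this inequality gives $m_u\le1/\nu([0,\infty))$. When $\nu$ is a point mass at $0$, (S) is a lower bound on the hazard rate, as in \cite[Section 8.2]{St13}. Signed measures allow much more, including heavy tails.

\begin{lem}\label{lem-S}
Each of the following implies (S).\\
(a) All $G_u$ have hazard rates bounded below by a common positive constant.\\
(b) All $G_u$ equal one distribution $G$ with finite mean, which dominates a positive multiple of Lebesgue measure on some interval.\\
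(c) The function $\sup_u\bar G_u$ is integrable, and there is $x_0$ such that for every $x_1>x_0$ we have $G_u(dx)\ge c(x_1)\,dx$ on $[x_0,x_1]$, where $c(x_1)>0$ does not depend on $u$.
\end{lem}

The proof is in Section~\ref{sec-S}.

\begin{definition}[Plan-Fit algorithm]
Fix deterministic review times $0=t_0<t_1<\cdots$, tending to infinity.
\begin{enumerate}
\item {\em Review.} Discard the previous plan and compute an optimal packing of the customers present, without moving anyone. In each non-empty chain, list their types as $u_1\le\cdots\le u_n$, ordering ties at random. Cut the list into consecutive {\em groups} of $g=\lceil\sqrt n\,\rceil$ customers; the last may be shorter. Create a {\em slot} for each customer, whose size is the largest type in that customer's group. For $i\le n-g$, put slot $i$ in the position that customer $i+g$ has in the computed packing. Give each of the last $g$ slots a server of its own. This arrangement, the {\em plan}, is assigned to currently empty servers. Each slot counts as busy until the customer for which it was created departs.
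\item {\em Placement.} An arrival of type $u$ takes a free slot of size at least $u$ in its chain, from the lowest group that has one. The slot is busy until this customer departs. If there is no such slot, the customer {\em overflows}: it is served alone, outside the plan.
\end{enumerate}
\end{definition}

The plan is feasible because slot $i$ has size at most $u_{i+g}$.

Our {\bf main results} are the next three theorems.

\begin{thm}\label{th-upper}
Assume (S). There is a constant $C$, depending only on $\nu$, such that under Plan-Fit, for all $r>0$, all $m$ and all $t\in[t_m,t_{m+1})$,
\begin{equation}\label{eq-upper}
\E Q(t)\le q^*+C\,\Gamma(r,W,I)+r\,\E\big(S-(t-t_m)\big)^+ .
\end{equation}
If $t_{m+1}-t_m\to\infty$, for example $t_m=m^2$, the gap is at most $C\,\Gamma(r,W,I)$.
\end{thm}

{\bf Remark.} If $\E S^2<\infty$, a constant review period $T_0$ adds at most $r\E S^2/(2T_0)$ to the gap. Any offline packing method may be used at reviews; then $q^*$ in \eqref{eq-upper} is replaced by the mean number of servers the method uses. For one resource, the polynomial-time method of \cite{KK} uses $O(\log^2(2+n))$ extra servers on $n$ customers, so the theorem holds for it with a larger $C$.

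\begin{thm}\label{th-lower}
Let all types have the same service time distribution $G$, with finite mean and bounded hazard rate. There are $c>0$ and $r_0$, depending only on $G$, such that the following holds for $r\ge r_0$.\\
(i) If $1\le W\le\min\{r,I\}$, there is a system with at most $W$ chains, at most $I$ types and at most two customers per server, in which every algorithm has gap at least $c\,\Gamma(r,W,I)$. For $W=1$ it is a system with one resource.\\
(ii) With one resource and sizes uniform on $(0,1)$, every algorithm has gap at least $c\sqrt r\log^{3/4}r$.
\end{thm}

Call $G$ {\em regular} if it has a finite mean, a bounded hazard rate, and a density bounded away from zero on some interval. Phase-type, lognormal and finite-mean Pareto distributions are regular. For regular $G$ both theorems apply, so \eqref{eq-gamma} is the exact order of the worst-case gap.

\begin{thm}\label{th-vector}
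Consider vector packing with $d\ge2$ resources and a common regular service time distribution. For all large $r$, with constants not depending on $r$:\\
(i) Suppose the size density $f$, extended by zero to $\R^d$, satisfies $\int|f(x+z)-f(x)|\,dx\le\Lambda\|z\|$ for all $z$, with $\Lambda$ fixed. Then Plan-Fit, applied after a rounding of sizes that depends on $r$, has gap at most $Cr^{d/(d+1)}(\log r)^{3/(2d+2)}$.\\
(ii) For sizes uniform on $(1/3,2/3)^d$, every algorithm has gap at least $cr^{d/(d+1)}$.\\
(iii) For $d=2$ there is a size distribution, depending on $r$, for which every algorithm has gap at least $cr$.
\end{thm}

\subsection{Basic notation and conventions}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section~\ref{sec-disc}, depend only on $\nu$ in Sections~\ref{sec-overflow} and \ref{sec-upper}, and only on $G$ in Section~\ref{sec-lower}. We write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, $\|\nu\|$ for the total variation, and $\delta_x$ for the unit mass at $x$. Sample paths are right-continuous. For a point process $N$, $N(A)$ is the number of its points in $A$.

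\section{Poisson discrepancy on monotone sets}
\label{sec-disc}

A set $A\subseteq[0,1]^d$ is a {\em lower set} if $x\in A$ and $0\le y\le x$ imply $y\in A$. For a Poisson process $N$ of intensity $n$ on $[0,1]^d$, let
$$
D_d(n)=\E\sup_{A\ \mathrm{lower}}|N(A)-\E N(A)| .
$$
For $d=2$, give the points independent fair signs, and let $\sigma(n)$ be the expected maximum, over lower sets, of the sum of the signs in the set. Clearly $\sigma(n)\le2D_2(n/2)$. By Hall's theorem, $\sigma(n)$ is the mean number of positive points left unmatched in the up-right matching problem. We use these known bounds:
\begin{align}
&D_1(n)\le2\sqrt n,\qquad D_2(n)\le C\sqrt n\log^{3/4}(2+n),\label{eq-LS}\\
&\sigma(n)\ge c\sqrt n\log^{3/4}n\quad(n\ge2),\label{eq-Shor}\\
&D_d(n)=O(n^{1-1/d}\log n)\quad(d\ge2\mbox{ fixed}).\label{eq-SY}
\end{align}
The first is Doob's inequality. The bounds on $D_2$ and $D_d$ follow from the minimax matching theorems of Leighton and Shor \cite{LS} and of Shor and Yukich \cite{SY}. Bound \eqref{eq-Shor} is due to Shor \cite{Shor86}. (These papers fix the number of points; the Poisson forms follow by conditioning on it.) We need versions for finitely many types.

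\begin{lem}\label{lem-disc-upper}
Let $p$ be a probability measure on $\R$ carried by at most $I\le\infty$ points. Let $N$ be Poisson on $\R\times[0,1]$ with intensity $n\,p(du)\,ds$. Then
$$
\E\sup_A|N(A)-\E N(A)|\le C\sqrt n\log^{3/4}(2+\min\{n,I\}),
$$
where $A$ ranges over the sets closed under increasing $u$ and decreasing $s$.
\end{lem}

{\em Proof.} Call the left side $D(n)$. The quantile transformation gives $D(n)\le D_2(n)$, which settles the case $n\le n_0=(2I)^4$.

Let $I<\infty$. A unit-rate Poisson process $\Pi$ can be coupled with a Brownian motion $B$ so that $\E\sup_{s\le n}|\Pi(s)-s-B(s)|\le C\log(2+n)$; see \cite[Chapter 7, Section 5]{EK}. Do this independently for each atom of $p$. By Brownian scaling,
$$
|D(n)-\sqrt n\,D_\infty|\le CI\log(2+n),
$$
where $D_\infty$ depends only on $p$. For $n\ge n_0$ the right side is at most $C\sqrt n$. Hence $D(n)/\sqrt n\le D(n_0)/\sqrt{n_0}+C\le C\log^{3/4}(2+I)$. $\Box$

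\begin{lem}\label{lem-disc-lower}
There is $\ell_0$ with the following property. If $\ell\ge\ell_0$ and the cells of an $\ell\times\ell$ grid carry independent Poisson counts $N$ of mean $\lambda\ge1$, then
$$
\E\max_A\,[\E N(A)-N(A)]\ge c\sqrt\lambda\,\ell\log^{3/4}\ell ,
$$
where $A$ ranges over the lower sets made of cells.
\end{lem}

{\em Proof.} For a finite point set $P$, let $R(P)$ be the expected maximum, over such $A$, of the sum of independent fair signs attached to the points of $P\cap A$. The function $R$ is subadditive, and it is monotone by Jensen's inequality. Let $R_\ell$ be its value when each cell has one point.

A half-turn maps complements of lower sets to lower sets, and the total of $N-\E N$ has mean zero. So the expectation in the lemma is unchanged when the bracket changes sign. It is therefore at least $\frac12\E\max_A[N'(A)-N(A)]$, with $N'$ an independent copy of $N$. The cell values of $N'-N$ are independent and symmetric, with mean absolute value at least $c\sqrt\lambda$. Conditioning on their signs and using Jensen's inequality, we get the lower bound $c\sqrt\lambda R_\ell$.

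It remains to bound $R_\ell$. Let $P$ be Poisson with mean $\eta\le1/4$ per cell. The boundary of an arbitrary lower set cuts at most $2\ell$ cells, and there are at most $4^{\ell+1}$ possibilities for this collection of cells. By an exponential moment bound, the expected maximal number of points in such a collection is at most $C\ell$. Thus $\sigma(\eta\ell^2)\le C\ell+\E R(P)$.

Split $P$ into layers $P_k$, where $P_k$ has one point from each cell that contains at least $k$ points. Then $R(P_1)\le R_\ell$. For $k\ge2$, cells enter $P_k$ independently with probability at most $\eta^k/2\le1-e^{-\eta^k}$, so $\E R(P_k)\le\sigma(\eta^k\ell^2)$. Now \eqref{eq-LS} and \eqref{eq-Shor} give, when $\eta\ell^2\ge2$,
$$
c\sqrt\eta\,\ell\log^{3/4}(\eta\ell^2)\le C\ell+R_\ell+C\eta\,\ell\log^{3/4}(2+\ell^2).
$$
Fix $\eta$ small, and then take $\ell$ large. $\Box$

\section{Overflow within one chain}
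\label{sec-overflow}

Fix one chain and one review time, and make that time the origin. For the analysis, suppose that no further review occurs. The customers present at time $0$ are called {\em initial}, and are regarded as occupying their slots. At negative times we freeze the state: exactly the initial customers count as present.

Number the groups $1,\ldots,M-1$ in increasing order, and add a group $M$ of size $+\infty$ with no slots. The {\em class} of a customer is the lowest group whose size is at least its type; so classes are intervals of types. Its {\em level} is the group of its slot, or $M+1$ if it overflows. A customer {\em crosses} $j$ if
$$
\mbox{class}\le j<\mbox{level}.
$$
At time $t$, let $\phi_j(t)$ be the number of customers present that cross $j$, let $Y_j(t)$ be the number of class $j$, and let $F_j(t)$ be the number of free slots in group $j$. Put
$$
\psi_j(t)=\phi_j(t)-\phi_j(0),\qquad y_j(t)=Y_j(t)-Y_j(0),\qquad \Psi(t)=\max_{0\le j\le M}\psi_j(t).
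$$
Then $\psi_0\equiv0$, so $\Psi\ge0$. The number of overflow customers is $\psi_M(t)\le\Psi(t)$. The difference $\phi_j-\phi_{j-1}$ equals $Y_j$ minus the number of busy slots in group $j$, and all slots are busy at time $0$. Therefore
\begin{equation}\label{eq-balance}
\psi_j(t)=\psi_{j-1}(t)+y_j(t)+F_j(t).
\end{equation}

Since $\nu$ has positive mass, we can fix $H>1$ and an integer $K\ge2$ such that, with $\epsilon=1/K$,
\begin{equation}\label{eq-ab}
a=(1-\epsilon)^2\,\nu^+([0,H-1])\ >\ b=(1+\epsilon)\,\nu^-([0,\infty)).
\end{equation}
Define
$$
\Delta(t)=\sup\Big|\sum_{l\in J}y_l(s_l)\Big|,
$$
where the supremum is over integer intervals $J\subseteq\{1,\ldots,M\}$ and nondecreasing sequences $(s_l)$ in $[t-H,t]$.

The argument has two steps. First, a large value of $\Psi(t)$ can be traced back along a monotone path that many customers cross. Second, on every such path some of those customers must depart, and this pulls $\Psi$ down.

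\begin{lem}\label{lem-path}
For every $t>0$ there is a (random) nondecreasing, left-continuous function $\gamma:(-\infty,t]\to\{0,\ldots,M\}$ with the following properties. Let $L(s)$ be the number of customers that depart at some time $s'\in(s,t]$ and cross $\gamma(s')$. Then
\begin{align}
L(t-1)&\le\Psi(t-1)-\Psi(t)+\Delta(t),\label{eq-few}\\
\psi_{\gamma(s)}(s')&\ge\Psi(t)-2\Delta(t)\qquad\mbox{for }t-H\le s'\le s\le t.\label{eq-many}
\end{align}
\end{lem}

{\em Proof.} Choose $j$ with $\psi_j(t)=\Psi(t)$, and set $s_{j+1}=t$. For $l=j,\ldots,1$, let $s_l$ be the last time in $(0,s_{l+1}]$ at which a customer crossing $l$ arrives, or $0$ if there is none. In both cases $F_l(s_l)=0$. On $(s_l,s_{l+1}]$, the count $\phi_l$ changes only through departures. Let $\gamma(s)$ be the number of $l\in\{1,\ldots,j\}$ with $s_l<s$. Applying \eqref{eq-balance} at the times $s_l$, we obtain, for all $s\le t$,
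$$
\Psi(t)=\psi_{\gamma(s)}(s)+\sum_{\gamma(s)<l\le j}y_l(s_l)-L(s).
$$
The times in the sum are nondecreasing and lie in $[s,t]$. Taking $s=t-1$ gives \eqref{eq-few}. We also get $\psi_{\gamma(s')}(s')\ge\Psi(t)-\Delta(t)$ for $s'\in[t-H,t]$. Finally, \eqref{eq-balance} and $F_l\ge0$ give $\psi_{\gamma(s)}(s')\ge\psi_{\gamma(s')}(s')-\Delta(t)$, which proves \eqref{eq-many}. $\Box$

\medskip
Let $t\ge1$, and divide $(t-1,t]$ into $KM$ equal intervals, open on the left. A {\em test path} consists of a union $A$ of $(K-1)M$ of these intervals and a nondecreasing function $\beta:A\to\{0,\ldots,M\}$ that is constant on each of them. There are at most $4^{KM}$ test paths. Given a test path and a customer $i$, let $A_i$ be the set of $s\in A$ such that $i$ crosses $\beta(s)$. Define
\begin{align*}
P_i^+&=\int_{A_i}\int\mathbf 1\{i\mbox{ is present at }s-v\}\,\nu^+(dv)\,ds,\\
P_i^-&=\int_{A_i}\int\mathbf 1\{i\mbox{ is present at }s-v\}\,\nu^-(dv)\,ds+\mathbf 1\{i\mbox{ departs during }A_i\}.
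\end{align*}
Let $Z_i=(1-\epsilon)P_i^+-(1+\epsilon)P_i^-$, and let $\Xi(t)$ be the maximum of $\sum_iZ_i$ over all test paths.

\begin{lem}\label{lem-test}
Under (S), $\E\,\Xi(t)\le C\,\E M$ for all $t\ge1$.
\end{lem}

{\em Proof.} Condition on the ordered list of initial types, and on the times and types of the arrivals in $(0,t]$. This fixes $M$. The remaining service times of the initial customers and the service times of the new ones are then independent. For an initial customer of type $u$, the remaining time has density $\bar G_u/m_u$.

Reveal these times one by one: first for the initial customers, then for the new ones in order of arrival. Fix a test path. The level of customer $i$, and hence $A_i$, is known before its time is revealed. Write $\E_i$ for the conditional expectation at that stage. We claim that
\begin{equation}\label{eq-drift}
\E_iP_i^+\le\E_iP_i^- .
\end{equation}
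If $i$ has type $u$ and arrives at time $x>0$, then \eqref{eq-drift} reads $\int_{A_i}(\nu*\bar G_u)(s-x)\,ds\le G_u(A_i-x)$, which holds by (S). If $i$ is initial, it is present at time $x$ with probability $m_u^{-1}\int_x^\infty\bar G_u$. By the freezing convention this is true for negative $x$ as well. So, for $s>0$,
$$
\int\pr\{i\mbox{ is present at }s-v\}\,\nu(dv)=\frac1{m_u}\int_s^\infty(\nu*\bar G_u)(x)\,dx\le\frac{\bar G_u(s)}{m_u}.
$$
The right side is the density of the departure time, and \eqref{eq-drift} follows.

Let $B=\|\nu\|+1$, so that $P_i=P_i^++P_i^-\le B$. By \eqref{eq-drift}, $\E_iZ_i\le-\epsilon\E_iP_i$. Also $|Z_i|\le2P_i$, so $Z_i^2\le4BP_i$. Put $\theta=\epsilon/(4B)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_ie^{\theta Z_i}\le1$. Thus $\exp(\theta\sum_iZ_i)$ has conditional mean at most $1$ for each test path, and $e^{\theta\Xi(t)}$ has conditional mean at most $4^{KM}$. Jensen's inequality completes the proof. $\Box$

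\begin{lem}\label{lem-overflow}
Under (S), $\ \sup_t\E\Psi(t)\le C\big(\sup_t\E\Delta(t)+\E M\big)$.
\end{lem}

{\em Proof.} Let $t\ge1$. The function $\gamma$ of Lemma~\ref{lem-path} has at most $M$ jumps. So its restriction to a suitable set $A$, of length $1-\epsilon$, is a test path. Put $X=\int_A\phi_{\gamma(s)}(0)\,ds\ge0$. For this test path, \eqref{eq-many} and $\phi_j\ge0$ give
$$
\sum_iP_i^+=\int_A\int\phi_{\gamma(s)}(s-v)\,\nu^+(dv)\,ds
\ge\nu^+([0,H-1])\big[(1-\epsilon)(\Psi(t)-2\Delta(t))+X\big].
$$
Since $\phi_j(\cdot)\le\Psi(\cdot)+\phi_j(0)$, we also have
$$
\sum_iP_i^-\le\int_{t-1}^t\int\Psi(s-v)\,\nu^-(dv)\,ds+\nu^-([0,\infty))X+L(t-1).
$$
In the resulting lower bound on $\sum_iZ_i$, the coefficient of $X$ is nonnegative by \eqref{eq-ab}. Drop that term, bound $(1+\epsilon)L(t-1)$ by $2L(t-1)$, and use \eqref{eq-few}. This yields
$$
(a+2)\Psi(t)\le2\Psi(t-1)+(1+\epsilon)\int_{t-1}^t\int\Psi(s-v)\,\nu^-(dv)\,ds+(2a+2)\Delta(t)+\Xi(t).
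$$
Let $p=\sup_t\E\Psi(t)$, which is at most $\rho<\infty$. By Lemma~\ref{lem-test},
$$
(a+2)\,\E\Psi(t)\le(b+2)\,p+C\big(\E\Delta(t)+\E M\big).
$$
This also holds for $0<t<1$, where \eqref{eq-few} gives $\Psi(t)\le\Delta(t)$. Take the supremum over $t$ and use $a>b$. $\Box$

\section{Proof of Theorem~\ref{th-upper}}
\label{sec-upper}

Let chain $w$ have $I_w$ types, arrival rate $r_w$ and mean population $\rho_w\le Cr_w$. Put
$$
\Gamma_w=\sqrt{r_w}\,\log^{3/4}(2+\min\{r_w,I_w\}).
$$
We first bound $\E\Delta(t)$ for this chain, with the time origin of Section~\ref{sec-overflow}.

Let $t'=(t-H)^+$. Because of the freezing, we may take all $s_l\in[t',t]$. Then $y_l(s_l)$ equals $Y_l(t')-Y_l(0)$, plus the class $l$ arrivals in $(t',s_l]$, minus the class $l$ departures in $(t',s_l]$.

The populations at times $t'$ and $0$ are Poisson with the same intensity, and the classes $l\in J$ together form an interval of types. So these terms contribute at most $4D_1(\rho_w)$ to $\E\Delta(t)$.

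In the (type, time) plane, arrivals and departures are each Poisson, again with the same intensity. The set $\bigcup_{l\in J}(\mbox{class }l)\times(t',s_l]$ is the difference of two nested sets of the kind in Lemma~\ref{lem-disc-upper}: add and remove $(\mbox{classes above }J)\times(t',t]$. All these bounds are suprema over sets, so the randomness of the classes does not matter. We conclude that $\E\Delta(t)\le C\Gamma_w$.

Also $\E M\le2+\sqrt{\rho_w}$. By Lemma~\ref{lem-overflow}, if $r_w\ge1$, the mean number of overflow customers of chain $w$ is at most $C\Gamma_w$. If $r_w<1$, the same follows from the trivial bound $\rho_w$.

Now let $t\in[t_m,t_{m+1})$. An occupied server belongs to the current plan, or holds a customer that overflowed after $t_m$, or holds a customer that arrived before $t_m$. The plan has at most $q^*+2\sum_w\sqrt{\rho_w}$ servers on average. The mean number of customers of the last kind is $r\E(S-(t-t_m))^+$. By the Cauchy--Schwarz inequality and the concavity of $\log^{3/2}(2+x)$ on $[0,\infty)$,
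$$
\sum_w\Gamma_w\le\sqrt r\,\Big(\sum_w\log^{3/2}(2+\min\{r_w,I_w\})\Big)^{1/2}\le\Gamma(r,W,I).
$$
This proves \eqref{eq-upper}. If $t_{m+1}-t_m\to\infty$, its last term has time average zero. $\Box$

\section{Lower bounds. Proof of Theorem~\ref{th-lower}}
\label{sec-lower}

Let $\mu$ bound the hazard rate of $G$. Given the past, the customers present depart independently, each at rate at most $\mu$.

For a given algorithm, we let $T\to\infty$ along a sequence that attains the $\liminf$ in the definition of the gap, and along which the other time averages used below converge. We write $\bar Q=\lim T^{-1}\int_0^T\E Q(t)\,dt$, and similarly for other processes. All of them have bounded means, so their long-run rates of increase and of decrease are equal.

We will need an offline bound. Suppose the population splits into two independent Poisson processes, and the map $u\mapsto\mathbf 1-u$ turns the second into a copy of the first. Pair a customer $x$ of the first with a customer $y$ of the second only if $x\le\mathbf 1-y$. By Hall's theorem, a maximum pairing leaves as many $x$'s unpaired as the largest difference between the two copies on an upper set. Hence
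\begin{equation}\label{eq-offline}
q^*\le\rho/2+2D_d(\rho/2).
\end{equation}
This applies to uniform sizes on $(1/3,2/3)^d$, split at random. It also applies for $d=1$ to any distribution that is symmetric about $1/2$ and has no atom there, split at $1/2$. In that case it gives $q^*\le\rho/2+3\sqrt\rho$.

\subsection{The basic system}

Let $h=\ell^2$. The system $\cb_\ell$ has one resource and $2h$ equally likely types. For $i=1,\ldots,h$, {\em row} $i$ consists of a {\em small} type of size $b_i=\frac13+\frac{2i-1}{12h}$ and a {\em large} type of size $1-b_i$. A server holds at most two customers. A {\em pair} is a server with one large and one small customer. Its {\em shift} is the row of the large customer minus the row of the small one; feasibility means that the shift is nonnegative.

\begin{lem}\label{lem-basic}
There is $\ell_1$, depending only on $G$, such that for $\ell\ge\ell_1$ and $r\ge4\ell^4$, every algorithm for $\cb_\ell$ satisfies
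$$
\bar Q\ge\rho/2+c\sqrt r\log^{3/4}\ell .
$$
\end{lem}

{\em Proof.} Let $V(t)$ be the number of customers not in pairs, and let $hU(t)$ be the total shift of all pairs. A pair with shift $z$ has unused capacity $z/(6h)$. An unpaired large customer is alone and leaves at least $1/3$ unused. The mean numbers of unpaired large and unpaired small customers are equal, and the mean total size is $\rho/2$. Therefore
\begin{equation}\label{eq-waste}
\bar Q-\rho/2\ge(\bar U+\bar V)/6 .
\end{equation}

Put $\tau=1/\ell$, and assume $\ell\ge\max\{\ell_0,2\mu\}$. Consider the {\em window} $(t,t+\tau]$, with $t$ independent and uniform on $[0,T]$. We omit terms that vanish as $T\to\infty$. Each pair breaks at rate at most $2\mu$. So the pairs formed in the window have mean total shift at most
\begin{equation}\label{eq-shift}
2\mu\tau h\bar U=2\mu\ell\,\bar U .
\end{equation}

{\em Step 1: requests and offers.} A small customer arriving in the window creates a {\em request}, located at its row and arrival time. A small customer departing in the window creates an {\em offer}, located at its departure time. If this customer was in a pair at time $t$, the offer is put in the row of its partner at time $t$. Otherwise it is put in the customer's own row. The offers thus do not depend on decisions made in the window.

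Call an offer {\em genuine} if the departing customer leaves behind a large customer whose row is that of the offer. If an offer is not genuine, then one of the following holds.
\begin{itemize}
\item The customer departs while unpaired. The mean number of such offers is at most $\mu\tau\bar V$.
\item It departs from a pair of positive shift formed in the window. By \eqref{eq-shift}, the mean number is at most $\mu\tau\cdot2\mu\ell\bar U=2\mu^2\bar U$.
\item At time $t$ it was in a pair of positive shift, and both members depart in the window. The mean number is at most $(\mu\tau)^2h\bar U=\mu^2\bar U$.
\end{itemize}
After a genuine offer, the large customer is alone. If it receives a partner within the window, match the offer to the request of the first such partner. Distinct offers get distinct requests. The request is later than the offer, and lies below it by the shift of the new pair. If no partner comes, the large customer departs alone or is still alone at $t+\tau$. The mean number of these cases is at most $(\mu\tau+1)\bar V$. In total, the mean number of unmatched offers is at most $C(\bar U+\bar V)$.

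{\em Step 2: deficiencies are small.} For $j=0,\ldots,h-\ell$, let {\em block} $j$ consist of the rows $j+1,\ldots,j+\ell$. Divide the window into $\ell$ equal parts, so that each block is an $\ell\times\ell$ grid. Let $O$ and $N$ be the point processes of offers and requests, and set
$$
X_j=\max_A\,[O(A)-N(A)].
$$
Here $A$ ranges over the unions of cells of block $j$ that are closed, within the block, under passing to lower rows and later times. After time reversal these are the lower sets of the grid.

If an offer in $A$ is matched, its request is in $A$ or below the block. When the row difference is $z$, the latter occurs for at most $z$ blocks containing the offer. An unmatched offer lies in at most $\ell$ blocks. By Step 1 and \eqref{eq-shift},
\begin{equation}\label{eq-def-upper}
\sum_j\E X_j\le C\ell\,(\bar U+\bar V).
\end{equation}

{\em Step 3: deficiencies are large.} Choose $j$ independently and uniformly among the $n=h-\ell+1\ge\ell^2/2$ blocks, and translate block $j$ and the window to a standard grid. Mark each request whose service time exceeds $\tau$ with probability $1/(2\bar G(\tau))$. This is possible since $\bar G(\tau)\ge1-\mu\tau\ge1/2$. The marked requests $N'$ are Poisson with mean $r/(4\ell^4)\ge1$ per cell, whatever $t$ and $j$ are. They create no offers, so $N'$ is independent of $(O,N-N')$. By Jensen's inequality,
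\begin{equation}\label{eq-jensen}
\frac1n\sum_j\E X_j\ge\E\max_A[\E N'(A)-N'(A)]-\sum_{\mathrm{cells}\ e}\big(\E N(e)-\E O(e)\big)^+ .
\end{equation}
By Lemma~\ref{lem-disc-lower}, the first term is at least $c\sqrt r\,\ell^{-1}\log^{3/4}\ell$.

If every offer were in its customer's own row, the last sum would vanish, because arrivals and departures have the same intensity. As $j$ varies, row $k$ of the standard grid samples each of the rows $k,\ldots,k+h-\ell$ with probability $1/n$. Raising an offer by $z$ rows removes it from this range for at most $z$ values of $k$. The mean total amount by which offers are raised is at most $\mu\tau h\bar U=\mu\ell\bar U$. So the last sum in \eqref{eq-jensen} is at most $\mu\ell\bar U/n$.

Multiply \eqref{eq-jensen} by $n$ and compare with \eqref{eq-def-upper}. We get $\bar U+\bar V\ge c\sqrt r\log^{3/4}\ell$, and \eqref{eq-waste} completes the proof. $\Box$

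\medskip
By \eqref{eq-offline}, after increasing $\ell_1$, every algorithm for $\cb_\ell$ has gap at least $c\sqrt r\log^{3/4}\ell$ whenever $\ell\ge\ell_1$ and $r\ge4\ell^4$.

\begin{lem}\label{lem-single}
With one resource and a single type of size $1/2$, every algorithm has gap at least $c\sqrt r$ for all $r\ge r_1$, where $r_1\ge1$ depends only on $G$.
\end{lem}

{\em Proof.} Let $Y(t)$ be the number of customers and $V(t)$ the number served alone, so that $Y=2Q-V$. The variable $Y(t)-Y(t+1)$ is the difference of two independent Poisson variables of mean $r\int_0^1\bar G$. So its positive part has mean at least $c\sqrt r$. That positive part is at most $V(t+1)$ plus twice the number of times a server empties in $(t,t+1]$. Hence $(1+2\mu)\bar V\ge c\sqrt r$. Finally, $\bar Q=(\rho+\bar V)/2$ and $q^*\le(\rho+1)/2$. $\Box$

\subsection{Proof of Theorem~\ref{th-lower}}

(i) Take several independent copies of a one-resource system, and forbid customers of different copies to share a server. Each copy is one chain. An algorithm for the whole system induces a randomized algorithm for each copy, so lower bounds on the gap add up.

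Let $x=\min\{r,I\}/W$ and $\ell=\lfloor(x/4)^{1/4}\rfloor$. If $\ell\ge\ell_1$, use $W$ copies of $\cb_\ell$, each with arrival rate $r/W\ge4\ell^4$. There are $2\ell^2W\le I$ types, and the gap is at least $cW\sqrt{r/W}\log^{3/4}\ell\ge c\,\Gamma(r,W,I)$.

If $\ell<\ell_1$, then $\Gamma(r,W,I)\le C\sqrt{Wr}$. Use $W'=\min\{W,\lfloor r/r_1\rfloor\}\ge W/(2r_1)$ copies of the system in Lemma~\ref{lem-single}, with equal rates. The gap is at least $c\sqrt{W'r}$.

(ii) Let $\ell=\lfloor(r/12)^{1/4}\rfloor$. An algorithm for uniform sizes yields one for $\cb_\ell$ with arrival rate $r/3$, as follows. Perturb each size uniformly within the interval of length $1/(6h)$ centered at it, and simulate the customers with sizes outside $(1/3,2/3)$. The resulting placements are feasible in $\cb_\ell$. Indeed, a server gets at most two of its customers, and their unperturbed sizes add up to a multiple of $1/(6h)$ that is less than $1+1/(6h)$.

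By Lemma~\ref{lem-basic}, the customers with sizes in $(1/3,2/3)$ occupy at least $\rho/6+c\sqrt r\log^{3/4}r$ servers on average. Those with sizes at least $2/3$ occupy $\rho/3$ other servers. Now apply \eqref{eq-offline}. $\Box$

\section{The case of vector-packing constraints: proof of Theorem~\ref{th-vector}}

(i) Let $B=\lceil(r/\log^{3/2}r)^{1/(d+1)}\rceil$. Round the coordinates $2,\ldots,d$ of each size up to multiples of $1/B$. The rounded sizes form $B^{d-1}$ chains, ordered by the first coordinate. By Lemma~\ref{lem-S}(b) and Theorem~\ref{th-upper}, Plan-Fit with $t_m=m^2$ exceeds the repacking optimum of the rounded system by at most $C\sqrt{B^{d-1}r}\log^{3/4}r\le Cr/B$.

It remains to bound the cost of rounding. Let $z=(0,1/B,\ldots,1/B)$. Keep a customer of size $x$ with probability $\min\{1,f(x+z)/f(x)\}$. The kept sizes, translated by $z$, dominate their rounded values. They form a Poisson process of intensity at most $\rho f$, so on average they fit into $q^*$ servers. The other customers, at most $\rho\Lambda\|z\|$ on average, get one server each. The gap is therefore at most $Cr/B$, as claimed.

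(ii) Define the {\em slack} of an occupied server as its unused capacity averaged over the $d$ resources. Let $V(t)$ be the number of customers served alone, and $U(t)$ the total slack of the servers with two customers. Then $\bar Q-\rho/2\ge\bar U+\bar V/3$.

Put $\eta=r^{-1/(d+1)}$. Servers become occupied at the same long-run rate at which they empty, and this is at most $\mu\bar V$. An arrival fits with a given lone customer, leaving slack at most $\eta$, with probability at most $(3d\eta)^d$. Hence two-customer servers with slack above $\eta$ are formed at rate at least $r-\mu\bar V-r(3d\eta)^d\bar V$. The process $U$ decreases at long-run rate at most $2\mu\bar U$. So
$$
2\mu\bar U+\big(\mu\eta+(3d)^d\big)\bar V\ge\eta r=r^{d/(d+1)}.
$$
By \eqref{eq-offline} and \eqref{eq-SY}, $q^*\le\rho/2+o(r^{d/(d+1)})$, and the claim follows.

(iii) Take $W=\lfloor r/(4\ell_1^4)\rfloor$ copies of $\cb_{\ell_1}$, with equal rates. A customer of size $x$ in copy $w$ is given the two-dimensional size
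$$
\big(\tfrac12,\tfrac12\big)+\frac{(x-\frac12)(1,1)\pm w\,(1,-1)}{6W+6},
$$
with the plus sign for large customers and the minus sign for small ones. All coordinates lie in $(1/3,2/3)$, so a server holds at most two customers. Two customers fit together if and only if $x+x'-1+|\pm w\pm w'|\le0$. Since $|x+x'-1|<1/3$, this means that they form a feasible pair within one copy. Lemma~\ref{lem-basic} therefore applies to each copy. So does \eqref{eq-offline}, which uses only such pairs. The gap is at least $c\sqrt{Wr}\ge cr$. $\Box$

\section{Service time distributions: proof of Lemma~\ref{lem-S}}
\label{sec-S}

(a) If $\mu_0$ is the common lower bound, take $\nu=\mu_0\delta_0$.

(b) We work in the convolution algebra of finite signed measures on $[0,\infty)$, and a hat denotes the Laplace transform. We use the Paley--Wiener theorem \cite[Chapter 2, Section 4]{GLS}: if $g\in L^1[0,\infty)$ and $1+\hat g$ has no zeros in $\{\mathrm{Re}\,z\ge0\}$, then $\delta_0+g\,dx$ is invertible in this algebra.

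Choose a smooth $\chi\ge0$, not identically zero and with compact support in $(0,\infty)$, such that $G'=G-\chi\,dx\ge0$. The mass of $G'$ is less than $1$, so $\delta_0-G'$ is invertible. Then
$$
\zeta=\delta_0-G+\bar G\,dx=(\delta_0-G')*(\delta_0+g\,dx),\qquad g=(\delta_0-G')^{-1}*(\bar G-\chi)\in L^1 .
$$
The transform of $\bar G$ is $(1-\hat G(z))/z$, so $\hat\zeta(z)=(1+z)(1-\hat G(z))/z$. At $z=0$ this equals $\E S>0$. Elsewhere in the closed half-plane $|\hat G(z)|<1$, because $G$ has an absolutely continuous component. Hence $\zeta$ is invertible. Put $\nu=\zeta^{-1}*\big((\chi+\chi')\,dx\big)$. Comparing transforms gives $\nu*\bar G=\chi$. The mass of $\nu$ is $\int\chi/\E S>0$, so (S) holds.

(c) Let $\bar G^*=\sup_u\bar G_u$. We may assume $x_0\ge1$. Then $\bar G_u\ge c_0=c(x_0+1)$ on $[0,1]$ for all $u$. Define
$$
g(v)=c_0^{-1}\,\bar G^*(v-x_0)\,\mathbf 1\{v\ge x_1-1\},
$$
with $x_1>x_0+1$ so large that $\int g<1$. For $x\ge x_1$,
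$$
(g*\bar G_u)(x)\ge c_0\int_{x-1}^xg(v)\,dv\ge\bar G_u(x-x_0).
$$
Thus $(\delta_{x_0}-g\,dv)*\bar G_u$ is at most $1$ on $[x_0,x_1]$ and is nonpositive elsewhere. Take $\nu=c(x_1)(\delta_{x_0}-g\,dv)$. $\Box$

\section{Discussion}

The dependence on the number of configurations noted in \cite{St13} is not intrinsic to packing without migration. Within a chain, spare capacity can be shared among any number of types at the cost of a factor $\log^{3/4}$. In the worst case, neither this factor nor the cost of separate chains can be avoided.

Plan-Fit is less simple than Greedy. It stores a plan and calls an offline packing routine, and for general constraints that routine may be expensive. We do not know whether a rule that looks only at the current server contents can attain the same order.

Several other questions remain. Condition (S) excludes deterministic service times, and our lower bounds need a bounded hazard rate. A logarithmic factor separates the bounds in Theorem~\ref{th-vector}(i) and (ii). Finally, our bounds scale with the number of customers. When most customers are very small, a bound in terms of $q^*$ would be more informative.

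\begin{thebibliography}{99}

\bibitem{ADKS} N. Ayyadevara, R. Dabas, A. Khan and K. V. N. Sreenivas. Near-optimal algorithms for stochastic online bin packing. arXiv:2205.03622, 2022.

\bibitem{BKK} M. A. Bender, B. C. Kuszmaul and W. Kuszmaul. Linear probing revisited: tombstones mark the death of primary clustering. arXiv:2107.01250, 2021.

\bibitem{BK} M. Braverman and W. Kuszmaul. Tight analyses of ordered and unordered linear probing. arXiv:2501.11582, 2025.

\bibitem{CL} E. G. Coffman, Jr. and F. T. Leighton. A provably efficient algorithm for dynamic storage allocation. {\em J. Comput. System Sci.} 38 (1989), 2--35.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. {\em Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. {\em Combinatorica} 1 (1981), 349--355.

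\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans. {\em Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{HXW} Y. Hong, Q. Xie and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123, 2022.

\bibitem{Kan} Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329, 2021.

\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. {\em Proc. FOCS}, 1982, 312--320.

\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. {\em Combinatorica} 9 (1989), 161--187.

\bibitem{RT} W. T. Rhee and M. Talagrand. On-line bin packing of items of random sizes, II. {\em SIAM J. Comput.} 22 (1993), 1251--1256.

\bibitem{Shor86} P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. {\em Combinatorica} 6 (1986), 179--200.

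\bibitem{Shor91} P. W. Shor. How to pack better than Best Fit: tight bounds for average-case on-line bin packing. {\em Proc. FOCS}, 1991, 752--759.

\bibitem{SY} P. W. Shor and J. E. Yukich. Minimax grid matching and empirical measures. {\em Ann. Probab.} 19 (1991), 1338--1348.

\bibitem{St13} A. L. Stolyar. An infinite server system with general packing constraints. {\em Oper. Res.} 61 (2013), 1200--1217. arXiv:1205.4271.

\bibitem{SZ13} A. L. Stolyar and Y. Zhong. A large-scale service system with packing constraints: minimizing the number of occupied servers. arXiv:1212.0875, 2012.

\bibitem{SZ21} A. L. Stolyar and Y. Zhong. A service system with packing constraints: greedy randomized algorithm achieving sublinear in scale optimality gap. arXiv:1511.03241, 2015.

\end{thebibliography}

\end{document}
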